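# Which Generalized Linear Models Survive Aggregation? A Classification for Analytic Links and Finitely Many Target Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitive data are often published only as group summaries. Bhowmik, Ghosh and Koyejo showed that a sparse linear model can be recovered from such summaries, and left open generalized linear models and the use of higher order moments. We study models with an analytic link and finitely many target values or bins. Each group of $n$ individuals releases its feature moments up to order $r$ and its target histogram, and the joint density of its features is unknown.

For $n$ above an explicit threshold, we prove that a nonzero parameter is generically identifiable up to sign if and only if some ratio of linear combinations of the target probabilities is a nonconstant polynomial of degree at most $r$, or the exponential of one. For binary targets and group means, the classification holds for every $n\ge2$ and says that the link solves a Riccati equation. The logit passes this test, while the probit fails it for every $r$.

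For group means under independent sampling, the same criterion separates a local minimax error of order $k^{-1/2}$ from a logarithmic lower bound, where $k$ is the number of groups, already in dimension one. Finally, for $s$-sparse logistic regression in dimension $d$, with bounded linear predictors and a bounded, well-conditioned mean matrix, a convex program achieves error $e^{O(n)}\sqrt{s\log d/k}$. The exponential factor is necessary when features within a group may be dependent.

## 1. Introduction

Hospitals, statistical agencies and sensor networks commonly replace individual records by summaries of groups. A model fitted directly to those summaries can differ greatly from the model that governs individuals. This is the ecological fallacy [Robinson 1950].

A linear model shared by all groups avoids the fallacy, because averaging a linear equation preserves it. Bhowmik et al. [2016] combined this fact with compressed sensing to recover a sparse parameter when both features and targets are aggregated. Their method needs no parametric model for the features within a group. This matters, since that distribution is what aggregation hides. They named generalized linear models (GLMs), non-linear models and higher order moments as the next steps.

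Under a non-linear link, the expected target mean depends on the hidden spread of the features. The usual remedies are to model that spread or to collect individual records. However, a released summary is a random variable, and its distribution contains more than its expectation. We therefore ask: "Which individual-level models can be recovered from aggregates, by any method, when the features are not modelled?"

For analytic links and targets with finitely many values, our contributions are as follows.

1. We show that there are only two mechanisms for recovery, one additive and one multiplicative. A link admitting either is identifiable, up to sign, at generic feature densities. For every other link, once groups exceed an explicit size, there is a dense set of feature densities at which a whole ball of parameters explains the aggregates exactly. This holds for moments of any fixed order.
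2. For group means we settle every group size $n\ge2$ in two central cases: binary targets, and histograms from a linear model with Gaussian or logistic noise.
3. For group means, we show that the classification persists when individuals are sampled independently within groups. In dimension one it becomes a gap between parametric and logarithmic local minimax rates.
4. For sparse logistic regression with bounded predictors and a restricted eigenvalue condition, we give a convex estimator with the usual sparse rate, times a factor exponential in the group size. Over unrestricted feature laws, such a factor is unavoidable.

The main work is the converse in the first item. We associate with the model a map between projective spaces. If the map identifies two points, a multiplicative identity exists. If it collapses a tangent vector, an additive identity exists. Otherwise it is an embedding, and a theorem of Mumford then rules out every other identity in large groups.

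## 2. Parameter Recovery from Exact Identities

Let $\mathbf x\in\mathbb R^d$ be a feature vector and $y\in\{0,\dots,m\}$ a target, which may be a class label or a histogram bin. We assume

$$\Pr(y=a\mid \mathbf x)=p_a(\mathbf x^\top\beta_0),\qquad a=0,\dots,m. \tag{1}$$

The *link* $p=(p_0,\dots,p_m)$ is a known, nonconstant, real analytic map from an open interval $I$ to the positive probability vectors. Let $V$ be the complex linear span of $p_0,\dots,p_m$. It contains the constant function $1$.

### 2.1. The Aggregation Procedure

A group has features $X=(\mathbf x_1,\dots,\mathbf x_n)$, drawn from an unknown law $\pi$ under which every $\theta_i=\mathbf x_i^\top\beta_0$ lies in $I$. Given $X$, the targets are independent and follow (1). The group releases

$$S=\Big(\sum_{i}\mathbf x_i^{\alpha}\Big)_{1\le|\alpha|\le r},\qquad H=\big(\#\{i:y_i=a\}\big)_{0\le a\le m}.$$

For $r=m=1$, this amounts to the feature mean and the target mean.

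Write $Q_{\beta_0,\pi}$ for the law of $(S,H)$. We say that $\beta_0$ is *identified at $\pi$* if $Q_{\beta,\pi'}=Q_{\beta_0,\pi}$ forces $\beta=\beta_0$, whatever $\pi'$ is. Let $\mathcal A$ be the set of feature laws that are admissible for $\beta_0$ and have a Lebesgue density on $\mathbb R^{nd}$. We give $\mathcal A$ the total variation metric. Features within a group may be dependent; Section 3.3 treats independent sampling.

### 2.2. Additive and Multiplicative Identities

**Definition 2.1.** *The link is* $r$-aggregable *if there are nonzero $f,g\in V$ and a nonconstant complex polynomial $q$ of degree at most $r$ such that*

$$f=q\,g\qquad\text{or}\qquad f=e^{q}g\qquad\text{on } I.$$

Write $f=\sum_a f_ap_a$ and $g=\sum_a g_ap_a$, and let $B=\prod_i g_{y_i}$. Define $A$ and $\Psi$ by

- $A=\sum_i f_{y_i}\prod_{l\ne i}g_{y_l}$ and $\Psi(z)=z$ in the first case;
- $A=\prod_i f_{y_i}$ and $\Psi(z)=e^z$ in the second.

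**Key observation:** $A$ and $B$ are functions of $H$, and $q_\beta(S)=\sum_i q(\mathbf x_i^\top\beta)$ is a function of $S$. Conditional independence gives

$$E[A\mid X]=\Psi\big(q_{\beta_0}(S)\big)\,E[B\mid X],\qquad E[B\mid X]=\prod_i g(\theta_i). \tag{2}$$

Thus $A-\Psi(q_{\beta_0}(S))B$ involves only released quantities and has conditional mean zero, whatever the features are.

Two instances are known. With $g=1$ and $q(\theta)=\theta$, (2) is the linear identity of Goodman [1953] and Bhowmik et al. [2016]. For the logit link, $f=p_1$ and $g=p_0$ give the pooled logistic identity of Weinberg & Umbach [1999].

## 3. Parameter Recovery for General Links

We now show that (2) accounts for all generic identification. Proofs are in the supplement.

### 3.1. The Classification

Put $D=1$ if $r=1$, and $D=\binom{d+r}{r}-1$ if $r\ge2$. Let

$$n_0=(m+1)(2D+1)^{m+1}.$$

**Theorem 3.1 (Main Result 1).** *Let $\beta_0\neq0$.*

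*(a) Suppose the link is $r$-aggregable, and let $n\ge1$. Then $\beta_0$ is identified up to sign at every $\pi$ in an open dense subset of $\mathcal A$. If $q$ is not even, in particular if $r=1$, the sign is identified too. If $g>0$, the subset is all of $\mathcal A$.*

*(b) Suppose the link is not $r$-aggregable, and let $n\ge n_0$. For every $\pi$ in a dense subset of $\mathcal A$ there is a ball around $\beta_0$ with the following property. Each $\beta$ in the ball has a feature law $\pi_\beta$, with a density, such that*

$$Q_{\beta,\pi_\beta}=Q_{\beta_0,\pi}.$$

*Moreover, $\pi_\beta\to\pi$ in total variation as $\beta\to\beta_0$.*

For $n\ge n_0$, it follows that $\beta_0$ is identified up to sign on some nonempty open set of feature laws if and only if the link is $r$-aggregable.

In case (b) the ambiguity extends in all directions. No nonzero linear functional of $\beta_0$ is identified at those laws, and knowing the support of $\beta_0$ does not restore identification. For group means, $n_0$ does not depend on the dimension.

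### 3.2. Binary Targets and Histogram Aggregation

For binary targets, write $p=p_1$.

**Theorem 3.2 (Main Result 2).** *Let $\beta_0\ne0$.*

*(a) Let $m=r=1$. The link is $1$-aggregable if and only if*

$$p'=c_0+c_1p+c_2p^2 \tag{3}$$

*for some constants $c_0,c_1,c_2$. If (3) holds, $\beta_0$ is identified at every $\pi\in\mathcal A$, for every $n$. Otherwise the conclusion of Theorem 3.1(b) holds for every $n\ge2$.*

*(b) The probit and complementary log-log links are not $r$-aggregable for any $r$.*

*(c) Let $r=1$, and let $y$ be the bin of $\mathbf x^\top\beta_0+\epsilon$ for cut points $b_1<\dots<b_m$, with $\epsilon$ independent of $\mathbf x$. For standard logistic $\epsilon$, $\beta_0$ is identified at every $\pi\in\mathcal A$, for every $n$. For standard Gaussian $\epsilon$, the conclusion of Theorem 3.1(b) holds for every $n\ge2$.*

Up to affine changes of argument and value, the nonconstant real solutions of (3) are

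$$\theta,\qquad 1/\theta,\qquad e^\theta,\qquad \tanh\theta,\qquad \coth\theta,\qquad \tan\theta .$$

Logit and probit models are nearly interchangeable on individual records, yet they fall on opposite sides of the classification. Part (c) shows the same contrast for histograms. One cut point suffices under logistic noise, and no finite number suffices under Gaussian noise.

### 3.3. Independent Sampling within Groups

Bhowmik et al. [2016] draw the individuals of group $j$ independently from a group-specific law $\mathcal P_j$. The laws constructed for Theorem 3.1(b) need not have this form, so we treat their model separately.

Take $r=d=1$ and $k$ independent groups of size $n$. Let $R_k(t,\eta)$ be the minimax value of $E|\hat\beta-\beta_0|$ over $|\beta_0-t|\le\eta$ and over all laws $\mathcal P_1,\dots,\mathcal P_k$ on $[1-\eta,1+\eta]$. This design is very favourable: for $\eta\le 1$, the mean matrix divided by $\sqrt k$ has isometry constant at most $3\eta$.

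**Theorem 3.3 (Main Result 3).** *Fix the link and $n$. For every $t\in I$ outside a discrete set and every sufficiently small $\eta>0$, there are $c,C>0$ such that the following hold for all $k\ge2$.*

*(a) If the link is $1$-aggregable, then $R_k(t,\eta)\le Ck^{-1/2}$.*

*(b) If it is not, and $n\ge n_0$, then $R_k(t,\eta)\ge c(\log k)^{-C}$. For binary targets and for Gaussian histograms, $n\ge2$ suffices.*

At these group sizes there are therefore no intermediate polynomial rates. For a probit model, averaging individuals merely in pairs raises the worst-case number of groups needed for accuracy $\varepsilon$ from order $\varepsilon^{-2}$ to $\exp(\varepsilon^{-\Omega(1)})$.

### 3.4. Sparse Logistic Regression

Let $p(\theta)=\sigma(\theta)=1/(1+e^{-\theta})$. Let $\widehat{\mathbf M}\in\mathbb R^{k\times d}$ have the empirical feature means $\hat\mu_j^\top$ as its rows. Let $A_j$ and $B_j$ indicate that the target mean of group $j$ is $1$ and $0$ respectively. Define

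$$\mathcal L(\beta)=\frac1k\sum_{j}\Big[A_j\log\big(1+e^{-n\hat\mu_j^\top\beta}\big)+B_j\log\big(1+e^{n\hat\mu_j^\top\beta}\big)\Big],$$

and let $\hat\beta$ solve the convex program

$$\min_\beta\ \mathcal L(\beta)+\lambda\|\beta\|_1\quad\text{s.t.}\quad\|\widehat{\mathbf M}\beta\|_\infty\le\Lambda. \tag{4}$$

**Theorem 3.4 (Main Result 4).**

*(a) Condition on the features. Suppose $\beta_0$ is $s$-sparse, every individual has $|\mathbf x^\top\beta_0|\le\Lambda$, and the entries of $\widehat{\mathbf M}$ lie in $[-1,1]$. Suppose that, for some $\kappa>0$, $\|\widehat{\mathbf M}\Delta\|_2^2\ge\kappa k\|\Delta\|_2^2$ whenever $\|\Delta\|_1\le3\sqrt s\|\Delta\|_2$. Take $\lambda=20n\sqrt{2\log(2d/\alpha)/k}$. With probability at least $1-\alpha$,*

$$\|\hat\beta-\beta_0\|_2\le\frac{160\,(e^{\Lambda}+e^{2\Lambda})^n}{n\kappa}\sqrt{\frac{2s\log(2d/\alpha)}{k}}.$$

*(b) There are absolute constants $c,n_1>0$ with the following property. Let $n\ge n_1$ and $2\le s\le d/8$. Let $\widehat{\mathbf M}\in\{\pm1\}^{k\times d}$ satisfy $\|\widehat{\mathbf M}\Delta\|_2^2\le2k\|\Delta\|_2^2$ for all $s$-sparse $\Delta$. For every estimator $\tilde\beta$ there are an $s$-sparse $\beta_0$ and feature laws for $k$ independent groups, with mean matrix exactly $\widehat{\mathbf M}$ and all $|\mathbf x^\top\beta_0|\le2$, such that with probability at least $c$,*

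$$\|\tilde\beta-\beta_0\|_2\ge c\min\Big\{s^{-1/2},\ e^{cn}\sqrt{s\log(d/s)/k}\Big\}.$$

Both matrix conditions follow from restricted isometry of $\widehat{\mathbf M}/\sqrt k$, with a small constant, at a sufficiently large multiple of $s$. They therefore hold with high probability for the Bernoulli ensemble when $k\ge Cs\log d$.

Program (4) uses only the unanimous groups, which can be exponentially rare. Part (b), which allows dependence within groups, shows that using the other groups cannot remove the exponential cost.

### Related Work

The closest positive results are the two instances of (2) credited in Section 2.2. Weinberg & Umbach [1999] form pools within outcome classes, and Saha-Chaudhuri [2016] applies that design to confidential data. To our knowledge, the converse in Theorem 3.1, the Riccati classification, and the lower bounds in Theorems 3.3 and 3.4 are new.

Other approaches to non-linear models use additional information about the features:

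- Richardson et al. [1987] and Wakefield & Salway [2001] model their distribution within groups.
- Prentice & Sheppard [1995] use samples of individual features.
- Linton & Whang [2002] and Delaigle & Zhou [2015] use deconvolution, under assumptions that tie the groups' feature distributions together.
- Quadrianto et al. [2009] and Bhowmik et al. [2015] observe the features unaggregated.

Among recent works, McCartan & Kuriwaki [2025] identify conditional means for a categorical predictor under coarsening at random, using a linear accounting identity. Moon [2024] obtains partial identification from marginals of discrete covariates. Exact aggregation theory in economics [Lau 1982] asks when a mean response depends only on given summaries. Our question concerns the full distribution of the summaries of a finite group, which is why the logit qualifies.

The closest negative result in spirit is that of Chamberlain [2010], who singles out the logit in two-period binary panels with fixed effects; see also Bonhomme [2012]. We borrow from that literature the principle that a nuisance distribution can absorb a change of parameter once the outcome probabilities span the whole space. Cui & Xu [2026] use a similar perturbation for latent variable models. Our contribution is to determine when spanning holds under aggregation.

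## 4. Examples

The table applies the classification to common models. In each positive case $g>0$, so identification holds at every feature density.

| Model | Witness $f/g$ | Identified from feature means and target histograms |
|---|---|---|
| Linear probability | $p_1/1=\theta$ | yes |
| Log-binomial | $p_1/1=e^\theta$ | yes |
| Logit | $p_1/p_0=e^\theta$ | yes |
| Poisson with log link, bins $0,1,\ge2$ | $p_1/p_0=e^\theta$ | yes |
| Binned linear, logistic noise | $(1-p_0)/p_0=e^{\theta-b_1}$ | yes |
| Binned linear, Gaussian noise | none | fails on a dense set for $n\ge2$ |
| Probit, complementary log-log | none | fails on a dense set for $n\ge2$ |

## 5. Discussion

### 5.1. Extensions

Theorem A.2 below does not use the index structure in (1). It applies to arbitrary analytic target probabilities $p_a(\mathbf x)$ and to sums of arbitrary analytic feature statistics. Suppose the $p_a$ are linearly independent and satisfy its hypothesis. The reweighting in Supplement B then applies unchanged. For large groups and a dense set of feature laws, every model sufficiently close to $p$ in the uniform norm can reproduce the aggregates exactly.

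### 5.2. Higher Order Moments

For large groups, Theorem 3.1 says exactly what an additional moment contributes to generic identification: it raises the permitted degree of $q$ by one. The link $\sigma(\theta+\theta^3)$, for example, is identified from third moments. For the probit, every fixed order fails once groups are large enough.

## 6. Conclusion and Future Work

For analytic links, finitely many target values and sufficiently large groups, generic recovery without a feature model requires an additive or a multiplicative identity, and either suffices up to sign. Our threshold $n_0$ is exponential in the number of bins, and we do not know its best value in general. The optimal exponents in Theorems 3.3 and 3.4 also remain open, as does the classification for unbinned continuous targets.

# Supplement

## A. The Spanning Theorem

Let $\Omega\subset\mathbb R^d$ be open and connected. In this section, $V_{\mathbb R}$ is any space of real analytic functions on $\Omega$ of finite dimension $v\ge2$, and $V$ is its complexification. Let $T:\Omega\to\mathbb R^D$ be analytic, with $1,T_1,\dots,T_D$ linearly independent.

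Let $\mathcal F_n$ be the space of homogeneous polynomials of degree $n$ on $V_{\mathbb R}$, with a fixed basis. For $X\in\Omega^n$, put $S(X)=\sum_iT(\mathbf x_i)$ and define $w(X)\in\mathcal F_n$ by

$$w(X)(f)=\prod_{i=1}^n f(\mathbf x_i).$$

Call $X$ *regular* if $dS(X)$ is onto. Call it *full* if it is regular and the values of $w$ span $\mathcal F_n$ on every neighbourhood of $X$ in its fibre $\{S=S(X)\}$.

**Lemma A.1.** *Suppose $\Omega^n$ contains a full point. Then:*

1. *The full points form an open set whose complement has measure zero.*
2. *$\Omega^{n+1}$ contains a full point.*
3. *If $X$ has a density and $w(X)$ is bounded, then $E[ww^\top\mid S]$ is almost surely positive definite.*

*Proof.* (1) Let $J=dS$, and let $Z_1,\dots,Z_{nd}$ be the columns of

$$\det(JJ^\top)\,\mathrm{Id}-J^\top\operatorname{adj}(JJ^\top)J.$$

These are analytic vector fields. At a regular point they span the tangent space of the fibre. For a linear functional $\ell$, analyticity shows that $\ell\circ w$ vanishes near a regular $X$ in its fibre exactly when $\ell$ annihilates all the vectors $Z_{i_1}\cdots Z_{i_l}w(X)$, $l\ge0$.

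Hence $X$ is full exactly when it is regular and these vectors span $\mathcal F_n$. This is an open condition. Choose derivatives that form a basis at one full point. Their determinant times $\det(JJ^\top)$ is a nonzero analytic function on $\Omega^n$. Every point outside its zero set is full, and that set is null.

(2) Let $X$ be full and $\mathbf x'\in\Omega$. For $\mathbf x$ near $\mathbf x'$, regularity gives $\tilde X$ near $X$ with $S(\tilde X)+T(\mathbf x)=S(X)+T(\mathbf x')$. By openness, $\tilde X$ is full. So the span of $w$ near $(X,\mathbf x')$ in its fibre contains $\mathcal F_n\cdot w(\mathbf x)$ for all such $\mathbf x$. The linear forms $w(\mathbf x)$ span $\mathcal F_1$, since no nonzero member of $V_{\mathbb R}$ vanishes on an open set. Thus $(X,\mathbf x')$ is full.

(3) By (1) and the coarea formula, the conditional law of $X$ given $S$ almost surely has a density on the manifold of full points in its fibre. For every $\ell\ne0$, the analytic function $\ell\circ w$ vanishes on no open subset of this manifold. Its zero set therefore has volume zero, and its conditional second moment is positive. ∎

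**Theorem A.2.** *Suppose there are no nonzero $f,g\in V$ and nonconstant $\tau\in\operatorname{span}_{\mathbb C}(1,T_1,\dots,T_D)$ with $f=\tau g$ or $f=e^\tau g$. Then $\Omega^n$ contains a full point for every $n\ge v(2D+1)^v$.*

We use two results from algebraic geometry.

- A base-point-free linear system on a complex projective variety that separates points and tangent vectors defines a closed embedding [Hartshorne 1977, II.7.3].
- **Mumford's bound.** Let $Y\subset\mathbb P^M$ be a smooth, irreducible, nondegenerate complex projective variety of dimension $\nu\ge1$ and degree $\delta\ge2$. For $N\ge(\nu+1)(\delta-2)+1$, every section of $\mathcal O_Y(N)$ is the restriction of a form of degree $N$ on $\mathbb P^M$ [Bayer & Mumford 1993; see also the introduction of Lazarsfeld 1987].

*Proof.* **Step 1: a block of $L=2D+1$ individuals.** The ranges of $dT(\mathbf x)$, $\mathbf x\in\Omega$, span $\mathbb R^D$. Otherwise a nontrivial combination of the $T_j$ would be constant. So $\Omega^D$ has a regular point.

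Take $X^*=(\mathbf x_0,X',X'')\in\Omega^L$, with $X'$ and $X''$ regular points of $\Omega^D$. Let $Z$ be a connected neighbourhood of $X^*$ in its fibre, small enough that both blocks stay regular.

Any one individual can be moved freely within $Z$, because a block not containing it can compensate. The $L$ coordinate maps $Z\to\Omega$ are therefore open. Consequently, a nonzero analytic function on $\Omega$ is nonzero at all $L$ coordinates on a dense open subset of $Z$.

**Step 2: constant sums and products.** Let $f,g\in V$ be nonzero, and let $Z'$ be the dense open subset of $Z$ on which $fg$ is nonzero at all coordinates. We claim that

$$\text{if }\sum_i\frac fg(\mathbf x_i)\text{ or }\prod_i\frac fg(\mathbf x_i)\text{ is constant on }Z',\text{ then }f\in\mathbb Cg. \tag{5}$$

Let $\omega=d(f/g)$ in the first case and $\omega=d(f/g)/(f/g)$ in the second. At each point of $Z'$, the covector $(\omega(\mathbf x_i))_i$ annihilates $\ker dS$. So there is $\lambda\in\mathbb C^D$ with

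$$\omega(\mathbf x_i)=\lambda^\top dT(\mathbf x_i)\quad\text{for all }i.$$

Since the block $X'$ is regular, it alone determines $\lambda$. Keep that block fixed, move $\mathbf x_0$ through a small ball, and compensate with $X''$. Then $\lambda$ stays fixed, so $\omega=\lambda^\top dT$ on the ball.

Integrating gives $f=\tau g$ or $f=e^\tau g$ there, with $\tau=\lambda^\top T+\text{const}$. By analyticity the identity holds on $\Omega$. The hypothesis forces $\tau$ to be constant, which proves (5).

**Step 3: an embedding.** Let $W$ be the complex span of $\{w(X):X\in Z\}$. It is a linear system of forms of degree $L$ on the projective space $\mathbb P(V)$ of lines in $V$. By analyticity, $W$ does not change when $Z$ is shrunk.

By Step 1, $W$ has no base point. It therefore defines a morphism $\varphi:\mathbb P(V)\to\mathbb P(W^*)$.

If $\varphi([f])=\varphi([g])$, then $\prod_if(\mathbf x_i)=c\prod_ig(\mathbf x_i)$ on $Z$ for some constant $c$. By (5), $[f]=[g]$.

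If $d\varphi$ at $[g]$ kills the tangent vector represented by $f$, then for some constant $c$,

$$\sum_if(\mathbf x_i)\prod_{l\ne i}g(\mathbf x_l)=c\prod_ig(\mathbf x_i)\quad\text{on }Z.$$

By (5), $f\in\mathbb Cg$, so the tangent vector is zero. Hence $\varphi$ is a closed embedding.

**Step 4: many blocks.** The image of $\varphi$ is smooth, irreducible and nondegenerate. It has dimension $v-1$ and degree $L^{v-1}$. Apply Mumford's bound with $N=vL^{v-1}$. Since $\varphi^*\mathcal O(N)=\mathcal O(LN)$, products of $N$ members of $W$ span all complex forms of degree $LN$ on $V$.

The set $Z^N$ lies in one fibre of $S$ on $\Omega^{LN}$, and

$$w(X_1,\dots,X_N)=w(X_1)\cdots w(X_N).$$

These real vectors span the complexification of $\mathcal F_{LN}$, and hence span $\mathcal F_{LN}$. Since $Z$ may be arbitrarily small, $(X^*,\dots,X^*)$ is full. Lemma A.1(2) gives the result for all $n\ge LN=vL^v$. ∎

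## B. Proof of Theorem 3.1

**Part (a).** Let $\mathcal U$ be the set of $\pi\in\mathcal A$ for which $E[B\mid S]$ is not almost surely zero. Equivalently, the complex measure

$$E_\pi\Big[\mathbf 1\{S\in\cdot\}\prod_ig(\theta_i)\Big]$$

is nonzero. This measure is linear in $\pi$. It is continuous in total variation because $g$ is bounded, so $\mathcal U$ is open.

A law $\pi_1$ concentrated near a point where $\prod_i g(\theta_i)\ne0$ belongs to $\mathcal U$. If $\pi\notin\mathcal U$, then $(1-\varepsilon)\pi+\varepsilon\pi_1\in\mathcal U$ for every $\varepsilon\in(0,1)$. So $\mathcal U$ is dense. If $g>0$, clearly $\mathcal U=\mathcal A$.

Let $\pi\in\mathcal U$ and $Q_{\beta,\pi'}=Q_{\beta_0,\pi}$. Applying (2) under both models gives

$$\Psi(q_\beta(S))\,E[B\mid S]=E[A\mid S]=\Psi(q_{\beta_0}(S))\,E[B\mid S].$$

Thus $q_\beta(S)-q_{\beta_0}(S)\in2\pi\mathrm i\,\mathbb Z$ on a set of $X$ of positive Lebesgue measure. This polynomial in $X$ takes a single value on a set of positive measure, so it is constant. It vanishes at $X=0$, so it is zero.

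Hence $q(\mathbf x^\top\beta)=q(\mathbf x^\top\beta_0)$ for all $\mathbf x$. Comparing leading terms gives $\beta=\pm\beta_0$. The minus sign requires $q$ to be even.

**Part (b).** For $\theta\in I^n$, let $w(\theta)$ be the form $f\mapsto\prod_if(\theta_i)$ on the real span of the $p_a$. Put $w_\beta=w(\mathbf x_1^\top\beta,\dots,\mathbf x_n^\top\beta)$. Under parameter $\beta$,

$$E\Big[\prod_iz_{y_i}\Bigm|X\Big]=w_\beta\Big(\sum_az_ap_a\Big). \tag{6}$$

So $E[w_\beta\mid S]$ determines the law of $H$ given $S$, through an injective linear map that does not depend on $\beta$.

We first show that $G(S)=E[w_{\beta_0}w_{\beta_0}^\top\mid S]$ is almost surely positive definite for every $\pi\in\mathcal A$.

For $r\ge2$, take $\Omega=\{\mathbf x:\mathbf x^\top\beta_0\in I\}$, the functions $p_a(\mathbf x^\top\beta_0)$, and the vector $T$ of monomials of degrees $1$ to $r$. In a relation $f=\tau g$ or $f=e^\tau g$, the polynomial $\tau$ has zero derivative in all directions orthogonal to $\beta_0$. Thus $\tau=q(\mathbf x^\top\beta_0)$, and $q$ is constant because the link is not aggregable. Theorem A.2 and Lemma A.1(3) now apply.

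For $r=1$, take $\Omega=I$ and $T(\theta)=\theta$. Let $X^\perp$ collect the components of the features orthogonal to $\beta_0$. Given $X^\perp$, the vector $\theta$ almost surely has a density. Theorem A.2 and Lemma A.1(3) show that the second moment matrix given $(\sum_i\theta_i,X^\perp)$ is positive definite. Since $S$ is a function of this pair, $G(S)$ is a conditional average of positive definite matrices, and is positive definite.

Now start from any law in $\mathcal A$. Condition it on a large compact set $K$ of admissible configurations. Then condition the resulting law on the event $\{G(S)\succeq\gamma\,\mathrm{Id}\}$, with $G$ computed under that law and $\gamma>0$ small. The total change can be made arbitrarily small, and the second conditioning preserves conditional laws given $S$. The laws $\pi$ obtained in this way are therefore dense, and satisfy $G(S)\succeq\gamma\,\mathrm{Id}$ almost surely.

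For $\beta$ near $\beta_0$, all configurations in $K$ remain admissible, and $w_\beta\to w_{\beta_0}$ uniformly on $K$. So $G_\beta=E_\pi[w_\beta w_\beta^\top\mid S]\succeq\frac\gamma2\mathrm{Id}$. Define

$$\rho_\beta=1+w_\beta^\top G_\beta^{-1}E_\pi[w_{\beta_0}-w_\beta\mid S].$$

Then $\rho_\beta\to1$ uniformly, so $\rho_\beta>0$ for all $\beta$ in a ball around $\beta_0$. By construction,

$$E_\pi[\rho_\beta w_\beta\mid S]=E_\pi[w_{\beta_0}\mid S].$$

Evaluating both forms at $f=1$ gives $E_\pi[\rho_\beta\mid S]=1$. Thus $\pi_\beta=\rho_\beta\pi$ is a probability law that gives $S$ the same distribution as $\pi$ does. By (6), the conditional laws of $H$ agree too. ∎

For $r=1$, this proof used the assumptions on the link and on $n$ only to obtain a full point of $I^n$. In that setting every point is regular and the fibres are convex. A point is therefore full as soon as $w$ spans $\mathcal F_n$ on its whole fibre.

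## C. Proof of Theorem 3.2

**Part (a).** Here $V=\operatorname{span}(1,p)$. The link is $1$-aggregable exactly when some Möbius transform $u$ of $p$ solves $u'=\lambda$ or $u'=\lambda u$, with $\lambda\ne0$.

Möbius transformations preserve the class of equations (3), so aggregability implies (3). Conversely, the right side of (3) is a nonzero real polynomial. Viewed as a quadratic, it has two roots on the Riemann sphere. Sending distinct roots to $0$ and $\infty$ gives $u'=\lambda u$. Sending a double root to $\infty$ gives $u'=\lambda$.

Write $u=f/g$. The function $g$ has no zero in $I$: otherwise $f$ would vanish there too, although $f$ and $g$ span $V\ni1$. If the roots are real or infinite, $g$ can be taken real, and hence positive.

If the roots are a nonreal pair $\zeta,\bar\zeta$, take $f=p-\zeta$ and $g=\bar f$. Then $q$ is purely imaginary on $I$, and $e^{q/2}g$ is real with constant sign. So $\prod_ig(\theta_i)$ is $e^{-q_{\beta_0}(S)/2}$ times a real quantity of constant sign, and $E[B\mid S]\ne0$. In both cases $\mathcal U=\mathcal A$ in Supplement B.

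For the remaining assertion, Lemma A.1(2) reduces us to showing that a link with no full point in $I^2$ is aggregable. For such a link, each $t\in I$ has a nonzero real triple $(a,b,c)$ with

$$a+b(p+\tilde p)+c\,p\tilde p=0,\qquad\tilde p(\theta)=p(2t-\theta).$$

If $ac=b^2$, the left side is $\pm\ell(p)\ell(\tilde p)$ for a nonzero affine function $\ell$. This cannot vanish identically, since $p$ is analytic and nonconstant. So $\tilde p$ is a Möbius transform of $p$.

The Schwarzian derivative $\mathcal Sp=p'''/p'-\frac32(p''/p')^2$ is invariant under Möbius transformations of $p$. Hence $\mathcal Sp(\theta)=\mathcal Sp(2t-\theta)$ wherever both sides are defined. Since $t$ is arbitrary, $\mathcal Sp$ is a constant, say $-\lambda^2/2$ with $\lambda\in\mathbb C$.

Functions with equal Schwarzians differ locally by a Möbius transformation. So $p$ is a Möbius transform of $e^{\lambda\theta}$, or of $\theta$ if $\lambda=0$, first on a subinterval and then on $I$ by analyticity. The link is aggregable.

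**Part (b).** Both links extend to entire functions. Their derivatives, $e^{-\theta^2/2}/\sqrt{2\pi}$ and $e^{\theta-e^\theta}$, have no complex zeros. Neither link is rational, which excludes $f=qg$.

If $f=e^qg$, then $p$ is a Möbius transform of $e^q$. Since $e^q$ takes every nonzero complex value and $p$ is entire, $p=a+be^{\pm q}$. Since $p'$ has no zeros, $q'$ is constant. Then $p''/p'$ is constant. But it equals $-\theta$ and $1-e^\theta$ respectively.

**Part (c).** For logistic noise, $1-p_0=e^{\theta-b_1}p_0$, and Theorem 3.1(a) applies with $g=p_0>0$.

For Gaussian noise it suffices to find a full point for $n=2$. Choose $t$ so that the $2m$ numbers $\pm(b_a-t)$ are distinct. By (6), every linear functional of $w(\theta_1,\theta_2)$ has the form $E\psi(\theta_1+\epsilon_1,\theta_2+\epsilon_2)$, where $\psi$ is constant on each cell of the grid cut out by the $b_a$. Suppose such a functional vanishes whenever $\theta_1+\theta_2=2t$.

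Write $\epsilon_1=\zeta+\xi$ and $\epsilon_2=\zeta-\xi$, with $\zeta,\xi$ independent $N(0,\frac12)$ variables. Put

$$F(u)=E\psi(t+u+\zeta,\ t-u+\zeta).$$

Then $EF(u+\xi)=0$ for all $u$. Completeness of the Gaussian location family gives $F=0$ almost everywhere.

Consider an interval of $u$ on which the line $\zeta\mapsto(t+u+\zeta,t-u+\zeta)$ avoids the grid vertices. On it, $F$ is a constant plus a linear combination of the $2m$ functions $\Phi(\sqrt2(t\pm u-b_a))$, where $\Phi$ is the standard normal distribution function. The coefficients are the jumps of $\psi$ across the edges that the line meets.

The derivatives of these functions are nonzero multiples of Gaussian densities with distinct centres, so they are linearly independent. All these jumps therefore vanish. Every edge is met by some such line, so $\psi$ is constant, and hence zero. Thus $(t,t)$ is full. ∎

## D. Proof of Theorem 3.3

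Constants in this section may depend on the link, $n$, $t$ and $\eta$.

**Part (a).** Exclude the zeros of $g$. Let $\bar x_j$ be the feature mean of group $j$, and let $A_j,B_j$ be its statistics from Section 2.2. Since $q$ is affine, $q_b(S_j)=nq(b\bar x_j)$. Let $\hat\beta$ minimize $|\Gamma(b)|$ over $|b-t|\le\eta$, where

$$\Gamma(b)=\frac1k\sum_j\big[A_j-\Psi(nq(b\bar x_j))B_j\big].$$

By (2), the mean of $\Gamma(b)$ given the features is

$$\bar\Gamma(b)=(\beta_0-b)(\gamma+o(1)),\qquad\gamma=nq'\,\Psi'(nq(t))\,g(t)^n\ne0.$$

Here $o(1)\to0$ as $\eta\to0$, uniformly in $b$, $\beta_0$ and the features. For small $\eta$, therefore,

$$\tfrac12|\gamma|\,|\hat\beta-\beta_0|\le|\bar\Gamma(\hat\beta)|\le2\sup_b|\Gamma(b)-\bar\Gamma(b)|.$$

The supremum is at most $|\Gamma(t)-\bar\Gamma(t)|+\int_{t-\eta}^{t+\eta}|\Gamma'-\bar\Gamma'|$. At each point, both differences are averages of $k$ conditionally independent, centred, bounded variables. The supremum therefore has expectation $O(k^{-1/2})$.

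**Part (b).** By Theorem A.2 or Supplement C, $I^n$ contains a full point. We construct two priors on $\mathcal P_j$ whose aggregates agree outside a very unlikely event.

*Step 1: spanning on a grid.* Let $N=\dim\mathcal F_n$ and $U=\{u\in\mathbb R^n:\sum_i u_i=0\}$. For $\mathbf u=(u^1,\dots,u^N)\in U^N$, put

$$\mathcal D(\theta,\mathbf u)=\det\big[w(\theta\mathbf 1+u^1),\dots,w(\theta\mathbf 1+u^N)\big].$$

This function is analytic on a convex open set containing $I\times\{0\}$. It is not identically zero, because a full point exists. Let $\mathcal D_K(\theta,\mathbf u)$, of degree $K$, be the lowest homogeneous term of its expansion in $\mathbf u$ that is not identically zero. Exclude $t=0$ and the discrete set of $t$ with $\mathcal D_K(t,\cdot)\equiv0$.

For each residue $\varrho$ modulo $n$, the set

$$U_\varrho=\Big\{z-\bar z\mathbf 1:\ z\in\mathbb Z^n,\ \sum_iz_i\equiv\varrho\Big\}$$

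is a translate of a lattice of full rank in $U$. A nonzero polynomial cannot vanish on $U_\varrho^N$, so we may fix $\mathbf u_\varrho\in U_\varrho^N$ with $\mathcal D_K(t,\mathbf u_\varrho)\ne0$. For all $\theta$ in a compact neighbourhood of $t$ and all small $|h|$,

$$|\mathcal D(\theta,h\mathbf u_\varrho)|\ge c|h|^K. \tag{7}$$

Take $\eta<|t|/2$ so small that all permitted products $\beta x$ lie in this neighbourhood.

Let $G$ be a large integer and $\mathcal Z=\{-G,\dots,G\}$. Identify $z\in\mathcal Z^n$ with the features $x_i=1+\eta z_i/G$. Call an integer $\ell$ *central* if $|\ell|\le nG/2$. For central $\ell\equiv\varrho$, the $N$ vectors

$$z^{\ell,l}=(\ell/n)\mathbf 1+u_\varrho^l,\qquad l=1,\dots,N,$$

lie in $\mathcal Z^n$ and have coordinate sum $\ell$. By (7) and Cramer's rule, the matrix with columns $w_\beta(z^{\ell,l})$ has an inverse of norm at most $CG^K$, uniformly in central $\ell$ and $|\beta-t|\le\eta$.

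*Step 2: perturbations that remain mixtures of product laws.* This step is a quantitative form of the signed finite de Finetti representation [Kerns & Székely 2006].

Put $\mu(z)=e^{-\|z\|_2^2}$. Let $\xi(a)$, $a\in\mathcal Z$, be independent and uniform on $[1,2]$, and put

$$\rho(z)=E\prod_i\xi(z_i)\in[1,2^n].$$

Choose polynomials $\chi_1,\dots,\chi_n$ with $E[\chi_j(\xi)\xi^{l}]=\mathbf 1\{j=l\}$ for $0\le l\le n$. For a multiset $\alpha$ of $n$ points of $\mathcal Z$, with multiplicities $\alpha(a)$, let

$$Y_\alpha=\prod_{a:\,\alpha(a)>0}\chi_{\alpha(a)}(\xi(a)).$$

Then $|Y_\alpha|\le C$, independently of $G$. Moreover, $E[Y_\alpha\prod_i\xi(z_i)]$ is $1$ if $z$ has multiset $\alpha$, and $0$ otherwise. Indeed, two multisets of size $n$ that agree on the support of one of them are equal.

For every symmetric function $\psi$ on $\mathcal Z^n$, it follows that

$$(\rho+\psi)(z)\,\mu(z)=E\Big[\Big(1+\sum_\alpha\psi(\alpha)Y_\alpha\Big)\prod_i\xi(z_i)e^{-z_i^2}\Big].$$

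If $\sum_\alpha|\psi(\alpha)|\le1/C$, the first factor in the expectation is nonnegative. After normalization, $(\rho+\psi)\mu$ is then a mixture of laws $\mathcal P^{\otimes n}$.

*Step 3: matching the aggregates.* Let $0<\delta\le\eta$. For each central $\ell$ we solve

$$\sum_{z:\,\sum z_i=\ell}\psi(z)\mu(z)\,w_{t+\delta}(z)=\sum_{z:\,\sum z_i=\ell}\rho(z)\mu(z)\big(w_t(z)-w_{t+\delta}(z)\big), \tag{8}$$

with $\psi$ symmetric and supported on the permutations of the $z^{\ell,l}$.

Since $\|z\|_2^2=\ell^2/n+\|z-\bar z\mathbf 1\|_2^2$, the right side has norm at most $C\delta e^{-\ell^2/n}$. For the same reason, $\mu(z^{\ell,l})\ge ce^{-\ell^2/n}$. Step 1 therefore gives a solution with $|\psi|\le C\delta G^K$.

Set $\psi=0$ at noncentral sums. At most $CG$ multisets carry a nonzero value, so Step 2 applies with $\delta=cG^{-K-1}$ for small enough $c$.

Evaluating (8) at $f=1$ shows that $\rho\mu$ and $(\rho+\psi)\mu$ give the same mass to every sum $\ell$. Their common total mass is at least $1$. Normalize them, and pair them with the parameters $t$ and $t+\delta$ respectively. By (6) and (8), the two laws of $(S,H)$ agree at all central sums. Their total variation distance is at most

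$$C\sum_{|\ell|>nG/2}e^{-\ell^2/n}\le Ce^{-G^2/4}.$$

*Step 4: testing.* Draw $\mathcal P_1,\dots,\mathcal P_k$ independently from the corresponding mixing law. Take $G=\lceil C'\sqrt{\log k}\rceil$ with $C'$ large. The two laws of the whole data set are then within total variation $1/2$. The two Bayes risks of any estimator sum to at least $\delta/2$. Hence

$$R_k(t,\eta)\ge\delta/4\ge c(\log k)^{-(K+1)/2}.\qquad∎$$

## E. Proof of Theorem 3.4

**Part (a).** We use the localization argument for Lipschitz losses of van de Geer [2008]. Put $\gamma=(e^\Lambda+e^{2\Lambda})^{-n}$.

By (2), $EA_j/EB_j=e^{n\hat\mu_j^\top\beta_0}$. The expected loss of group $j$, as a function of $t=\hat\mu_j^\top\beta$, is therefore stationary at $\hat\mu_j^\top\beta_0$. For $|t|\le\Lambda$, its second derivative is

$$n^2(EA_j+EB_j)\,\sigma'(nt)\ge n^2\cdot2(1+e^\Lambda)^{-n}\cdot\tfrac14e^{-n\Lambda}=\tfrac12n^2\gamma.$$

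The point $\beta_0$ is feasible. For every feasible $\beta_0+\Delta$, we obtain

$$\mathcal E(\Delta):=E\mathcal L(\beta_0+\Delta)-E\mathcal L(\beta_0)\ge\frac{n^2\gamma}{4k}\|\widehat{\mathbf M}\Delta\|_2^2.$$

On the cone $\|\Delta\|_1\le3\sqrt s\|\Delta\|_2$, this is at least $a\|\Delta\|_2^2$, where $a=n^2\gamma\kappa/4$.

Let $R=2\lambda s/a$ and

$$Z=\sup_{\|\Delta\|_1\le R}\big|(\mathcal L-E\mathcal L)(\beta_0+\Delta)-(\mathcal L-E\mathcal L)(\beta_0)\big|.$$

Each loss is $n$-Lipschitz in $t$. Symmetrization and contraction give $EZ\le4nR\sqrt{2\log(2d)/k}$. Changing one group's targets changes $Z$ by at most $2nR/k$. By McDiarmid's inequality, $Z\le\lambda R/4$ with probability at least $1-\alpha$. We work on this event.

Let $J$ be the support of $\beta_0$. Suppose $\beta_0+\Delta$ is feasible, has objective no larger than that of $\beta_0$, and $\|\Delta\|_1\le R$. Then

$$\mathcal E(\Delta)+\lambda\|\Delta\|_1\le2\lambda\|\Delta_J\|_1+\lambda R/4. \tag{9}$$

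If $\|\Delta\|_1=R$, then (9) gives $\frac34R\le2\sqrt s\|\Delta\|_2$, so $\Delta$ is in the cone. It follows that

$$\tfrac34\lambda R\le2\lambda\sqrt s\|\Delta\|_2-a\|\Delta\|_2^2\le\lambda^2s/a,$$

which contradicts the choice of $R$. By convexity, $\hat\Delta=\hat\beta-\beta_0$ therefore has $\|\hat\Delta\|_1<R$.

If $\hat\Delta$ is outside the cone, then $\|\hat\Delta\|_2\le R/(3\sqrt s)$. If it is inside, (9) gives $a\|\hat\Delta\|_2^2\le\frac54\lambda R$. In both cases $\|\hat\Delta\|_2\le2\lambda\sqrt s/a$, which is the stated bound.

**Part (b).** We construct groups whose mean predictor can be varied with almost no effect on the target count.

*Step 1: a stopped random walk.* For $u\in[\frac12,1]$, define $\omega(u)$ by

$$\sigma(1)=\omega\,\sigma(1+u)+(1-\omega)\,\sigma(1-u).$$

The function $\omega$ is smooth. Since $\sigma$ is increasing and strictly concave on $[0,2]$, we have $\frac12<\omega<1$. Fix an absolute constant $a>0$ with $2\omega(u)-1\ge4a$ for all such $u$. Let $n\ge1/a$ and $\ell=\lceil an\rceil\le2an$.

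Generate $\xi_1,\dots,\xi_n$ in order. Until their partial sum reaches $\ell$, take $\xi_i=1$ with probability $\omega(u)$ and $\xi_i=-1$ otherwise. After it reaches $\ell$, take $\xi_i=0$. Put $\theta_i=1+u\xi_i$.

Given all earlier $\xi$'s and targets, $y_i=1$ with probability exactly $\sigma(1)$. The target count is therefore $\mathrm{Bin}(n,\sigma(1))$, whatever $u$ is.

Let $\mathcal B$ be the set of paths that never reach $\ell$. By Hoeffding's inequality, it has probability at most $e^{-2a^2n}$. On $\mathcal B$, replace the path by a fixed $\xi^\circ\in\{0,1\}^n$ with sum $\ell$, before drawing the targets. Now all $\theta_i$ lie in $[0,2]$, and their mean is exactly $t=1+u\ell/n$.

*Step 2: divergence.* Let $W_u(\cdot\mid\xi)$ be the law of the count given a path. After the replacement, the count has law

$$P_u=\mathrm{Bin}(n,\sigma(1))+\sum_{\xi\in\mathcal B}{\Pr}_u(\xi)\big[W_u(\cdot\mid\xi^\circ)-W_u(\cdot\mid\xi)\big].$$

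Each ${\Pr}_u(\xi)$, and each entry of $W_u$, is a sum of products of at most $n$ positive factors with bounded logarithmic derivatives in $u$. Its own logarithmic derivative is therefore at most $Cn$ in absolute value. The display then gives $\|\partial_uP_u\|_1\le Cne^{-2a^2n}$. Writing $P_u$ as a positive mixture over all paths gives $|\partial_u\log P_u|\le Cn$. Consequently,

$$\mathrm{KL}(P_u\|P_{u'})\le\sum(P_u-P_{u'})\log\frac{P_u}{P_{u'}}\le Cn^2e^{-2a^2n}(u-u')^2\le C'e^{-a^2n}(t-t')^2. \tag{10}$$

The attainable means $t$ include $[t_*-a/4,\ t_*+a/4]$, where $t_*=1+3\ell/(4n)$.

*Step 3: packing.* The sparse Varshamov–Gilbert lemma gives a set $\mathcal V\subset\{0,1\}^{d-1}$ of vectors with $s-1$ ones, pairwise Hamming distances at least $(s-1)/2$, and $\log|\mathcal V|\ge cs\log(d/s)$. For $\mathbf v\in\mathcal V\cup\{0\}$, put $\beta^{\mathbf v}=(t_*,\varepsilon\mathbf v)$, where

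$$\varepsilon^2=c'\min\big\{s^{-2},\ e^{a^2n}\log(d/s)/k\big\}$$

and $c'\le a^2/16$ is a small absolute constant.

Applying the symmetry $(\mathbf x,y)\mapsto(-\mathbf x,1-y)$ group by group, we may assume that the first column of $\widehat{\mathbf M}$ is all ones. Then $t_j=\hat\mu_j^\top\beta^{\mathbf v}$ is within $a/4$ of $t_*$. Independently for each group, generate $\theta_{1j},\dots,\theta_{nj}$ with mean $t_j$ as in Step 1. Put

$$\mathbf x_{ij}=\hat\mu_j+\frac{\theta_{ij}-t_j}{t_*}\,\mathbf e_1.$$

These features have mean exactly $\hat\mu_j$, and $\mathbf x_{ij}^\top\beta^{\mathbf v}=\theta_{ij}\in[0,2]$.

By (10) and the assumption on $\widehat{\mathbf M}$, the divergence of the data law under $\beta^{\mathbf v}$ from that under $\beta^0$ is at most

$$2C'e^{-a^2n}k\varepsilon^2s\le\tfrac1{16}\log|\mathcal V|,$$

provided $c'$ is small enough. The parameters are $s$-sparse and are separated by at least $\varepsilon\sqrt s/2$. Fano's inequality, in the form of Tsybakov [2009, Theorem 2.5], now shows that under one of them the estimator errs by at least $\varepsilon\sqrt s/4$, with probability bounded below by an absolute constant. ∎
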